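# Exact Binarization of Credal Networks under Epistemic Irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under strong independence, each variable of a credal network can be replaced by a cluster of binary variables without changing the model. We ask whether the same is true under epistemic irrelevance, the other standard reading of the graph. It is, for every network whose local credal sets have rational vertices or full dimension, and one binary network can be made exact under both readings at once. The known transformation does not achieve this. Indeed, no transformation with totally ordered clusters handles even a ternary linear-vacuous model in all networks. Our clusters instead distribute the variable among unconnected components by secret sharing. Some hypothesis on the numbers is unavoidable: a variable with values 0, 1, 2 and known mean has an exact cluster when the mean is rational, and has none, of any size, when the mean is transcendental.

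*Key words:* credal networks, epistemic irrelevance, binarization, credal sets, secret sharing, imprecise probability

## 1. Introduction

A *credal network* (CN) attaches convex sets of mass functions to the nodes of a directed acyclic graph (Section 2). Its joint model depends on whether the graph expresses *strong independence* or *epistemic irrelevance* [2, 3]. For strong independence, Antonucci, Sun, de Campos and Zaffalon [1] showed that binary variables suffice: every CN has an *exact binarization*, obtained by replacing each node with a cluster of binary nodes (Section 3).

We study the same representation problem under epistemic irrelevance, where, as far as we know, it has not been posed. The closest earlier result is due to Mauá et al. [4, Lemma 2]. They show that the two readings give the same marginal inferences when the roots are vacuous and all the other nodes are precise. This embeds strong models into epistemic ones, but it does not reproduce the dependencies that epistemic irrelevance permits. The decomposition results and algorithms in [3, 5] work with the original variables.

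We first reduce the problem to a property of single credal sets, which is necessary and sufficient for a cluster to be usable in every network (Section 4.1). Our main theorem establishes this property for every credal set with a rational affine hull (Section 4.2). Hence every CN specified by rational numbers has an exact binarization under epistemic irrelevance.

Two further theorems delimit this result. Totally ordered clusters, such as those of [1], gain nothing from auxiliary nodes on strictly positive credal sets (Section 5.1). Almost every credal set that is neither precise nor full-dimensional has no exact cluster at all (Section 5.2). The size of the clusters is discussed in Section 6, and the proofs are in Appendix A.

## 2. Credal Sets and Credal Networks

### 2.1. Credal Sets

All variables take finitely many values. The simplex of mass functions on $\Omega$ is denoted by $\Delta(\Omega)$, and its vertices by $e_x$. A *credal set* $K\subseteq\Delta(\Omega)$ is a non-empty polytope, and $\operatorname{cone}K:=\{\lambda p:\lambda\ge0,\ p\in K\}$.

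When a credal set is studied on its own, we discard the states that have probability zero under all of its elements, and we put $d:=|\Omega|$. The set is *precise* if it is a singleton, *vacuous* if it is $\Delta(\Omega)$, and *full-dimensional* if its dimension is $d-1$. Its affine hull is *rational* if it is defined by linear equations with rational coefficients. This holds when the vertices are rational. It also holds when $K$ is full-dimensional, whatever its vertices.

Stochastic matrices act on mass functions from the left, and a map between state spaces is identified with its 0/1 stochastic matrix. We write $\mathbb E_P[f;A]:=\sum_{h\in A}P(h)f(h)$.

### 2.2. Strong and Epistemic Extensions

A CN $\mathcal N$ consists of a directed acyclic graph over $X_1,\dots,X_n$ and a credal set $K(X_i|\pi_i)$ for each node and each state $\pi_i$ of its parents. Choosing one element from each of these sets gives a *compatible* Bayesian network. The *strong extension* is the convex hull of the compatible Bayesian networks.

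Let $N_i$ be the non-descendants of $X_i$, including its parents and excluding $X_i$. The *epistemic extension* $\mathcal E(\mathcal N)$, also called the irrelevant natural extension, consists of the joint mass functions $P$ with

$$P(X_i=\cdot\,,N_i=z)\in\operatorname{cone}K(X_i|\pi_i)\quad\text{for all } i \text{ and } z, \tag{1}$$

where $\pi_i$ is the state of the parents in $z$ (see [2] and [3, Sections 4 and 6]). It contains the strong extension.

We use three standard consequences of (1). Let $C$ be a set of nodes with no incoming arcs, regarded as a CN in its own right.

- **(E1)** If $C'$ contains no node of $C$ and no descendant of such a node, then $P(C=\cdot\,,C'=z)\in\operatorname{cone}\mathcal E(C)$ for all $P\in\mathcal E(\mathcal N)$ and all $z$. This follows by summing constraints. For a disjoint union of networks, these conditions characterize $\mathcal E(\mathcal N)$ when $C$ ranges over the parts and $C'$ is the complement of $C$.
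- **(E2)** The marginal of $\mathcal E(\mathcal N)$ on $C$ is $\mathcal E(C)$. To extend an element of $\mathcal E(C)$, multiply it by compatible local mass functions for the other nodes.
- **(E3)** Adding a precise node that descends from all the existing nodes multiplies each element of the extension by the conditional mass function of that node. This is because no existing set $N_i$ changes.

## 3. Binarizations of Credal Networks

A *binarization* of $\mathcal N$ is a CN $\tilde{\mathcal N}$ over binary variables, partitioned into clusters $C_1,\dots,C_n$, together with maps $\varphi_i$ from the joint states of $C_i$ to the states of $X_i$. An arc may lead from $C_j$ to another cluster $C_i$ only if $X_j$ is a parent of $X_i$. The binarization is *exact* if

$$(\varphi_1,\dots,\varphi_n)\,\mathcal E(\tilde{\mathcal N})=\mathcal E(\mathcal N), \tag{2}$$

and *strongly exact* if the same equality holds for the strong extensions.

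Under (2), all bounds on expectations are preserved. So are the posterior bounds obtained by applying Bayes' rule to the elements that give the evidence positive probability. The restriction on the arcs is what makes the transformation local. Without it, one could solve the whole network first and then list the vertices of $\mathcal E(\mathcal N)$.

The transformation in [1] gives each variable a vacuous *control node* that selects a vertex of its credal set [6, 7]. It then writes both nodes as completely connected sequences of bits [8]. The result is strongly exact [1, Theorem 1], but it need not be exact.

To see this, take two unconnected binary variables, each with probability interval $[1/4,3/4]$. Their epistemic extension lets them differ with probability $3/4$ [3, Example 2]. Once control nodes are added, (1) makes the two variables independent given the controls, so they differ with probability at most $5/8$. The loss occurs because the auxiliary nodes of each cluster are non-descendants of the other cluster, and so generate additional constraints.

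## 4. Exact Binarization under Epistemic Irrelevance

### 4.1. A Local Criterion

The additional constraints are harmless if the auxiliary nodes can be drawn from the value of the variable alone, without knowing its distribution. This is sufficiency in the sense of the comparison of experiments [9].

**Definition 1.** A credal set $K$ is a *retract* of a credal set $K'$ if there are stochastic matrices $S$ (the *encoder*) and $D$ (the *decoder*) such that

$$DS=I,\qquad SK\subseteq K',\qquad DK'\subseteq K. \tag{3}$$

We call $K$ *binarizable* if it is a retract of the epistemic extension of a binary CN.

Being a retract is a transitive relation. The identity $DS=I$ means that $D(x|h)=1$ whenever $S(h|x)>0$. By (E3), the decoder of a binary CN can be made deterministic, by appending a sequence of precise nodes that draw its output. Precise sets are clearly binarizable.

**Theorem 1.** *(a) If all the local credal sets of a CN are binarizable, then the CN has a binarization that is both exact and strongly exact.*

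*(b) For every credal set $K$ there is a three-node CN $\mathcal T_K$ with the following properties. It has a root $X$ with credal set $K$, and its other local sets are full-dimensional. In every exact binarization of $\mathcal T_K$, the set $K$ is a retract of the epistemic extension of the cluster of $X$.*

### 4.2. The Representation Theorem

**Theorem 2.** *Every credal set with a rational affine hull is binarizable.*

**Corollary 1.** *Suppose that each local credal set of a CN has rational vertices, or is full-dimensional, or is precise. Then the CN has a binarization that is both exact and strongly exact.*

Together, Theorems 1 and 2 also show that $\mathcal T_K$ has an exact binarization if and only if $K$ is binarizable.

The binary network behind Theorem 2 is a disjoint union of *stars*, each made of one root and many vacuous leaves. It is built in three steps.

1. The variable is encoded in a finite abelian group, in such a way that decoding after any translation still maps $K$ into $K$ (Lemma 1).
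2. Linear constraints on a group element are enforced by the roots of a family of stars (Lemmas 2 and 3). The element is split into additive shares held by the leaves, so that the non-descendants of a root do not reveal it. The constraints hold up to the probability that a consistency check fails.
3. The group element is split once more, among many such families. Each family alone bounds the violation of the constraints, whereas the failure probabilities of the families add up. Failures are decoded near a relative interior point of $K$, which compensates for the violation.

With fair roots, the constraints (1) for a union of stars are the no-signalling conditions of [10]. Computing on additive shares under such conditions is an idea of van Dam [11]. The first step uses two classical tools, the parabola as a Sidon set [12] and the Krawtchouk polynomials [13].

## 5. Limits of Binarization

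### 5.1. Ordered Clusters

Call a binary CN *ordered* if a directed path visits all of its nodes. The clusters of [1], control bits included, are ordered.

Call $K$ *dichotomic* if it is specified by a binary tree whose leaves are the states, with an interval at each internal node for the conditional probability of the left branch. These are the rectangular sets [14] of binary trees. They can be written with bits directly, with no auxiliary nodes.

**Theorem 3.** *Let all the elements of $K$ be strictly positive. Then $K$ is a retract of the epistemic extension of an ordered binary CN if and only if $K$ is dichotomic.*

As an example, take the linear-vacuous model $K=(1-\eta)p_0+\eta\Delta(\Omega)$, with $p_0>0$, $0<\eta<1$ and $d\ge3$. For any two states $x,y$, the ratio $p(x)/p(y)$ varies over $K$. Yet at the vertex associated with a third state, no mass can be moved between $x$ and $y$. So no two states can be sibling leaves, and $K$ is not dichotomic. Therefore $\mathcal T_K$ has an exact binarization, but none with ordered clusters.

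### 5.2. An Arithmetic Obstruction

**Theorem 4.** *Let $K$ be binarizable. Suppose that, for some possibly empty $\Omega_0\subseteq\Omega$, the points of the affine hull of $K$ that vanish on $\Omega_0$ form a line. Suppose also that three further coordinates each vanish at exactly one point of this line, and that these points $p_1,p_2,p_3$ are distinct. Then the number $\alpha$ defined by $p_3=\alpha p_1+(1-\alpha)p_2$ is algebraic.*

Let $K_\mu$ consist of the mass functions on $\{0,1,2\}$ with mean $\mu\in(0,2)$, $\mu\neq1$. With $\Omega_0=\emptyset$, the three points are

$$(0,\,2-\mu,\,\mu-1),\qquad(1-\mu/2,\,0,\,\mu/2),\qquad(1-\mu,\,\mu,\,0),$$

and $\alpha=\mu/(2-\mu)$. Hence $K_\mu$ is binarizable for rational $\mu$ and not for transcendental $\mu$. The second case is the typical one.

**Corollary 2.** *Let $K$ be the convex hull of $v$ points drawn independently from a density on $\Delta(\Omega)$. If $v=1$ or $v\ge d$, then $K$ is almost surely binarizable. If $1<v<d$, then it is almost surely not binarizable.*

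## 6. Complexity Issues

The binarization in Theorem 1 uses one binary CN for each local credal set. For a fixed finite collection of local models, its size is therefore linear in the size of the network.

Full-dimensional sets admit an explicit bound. Such a set can be written as $\{p\in\Delta(\Omega):a_j\cdot p\ge0,\ j=1,\dots,m\}$, where $m\ge1$, $\|a_j\|_\infty\le1$, and some $p_0\in K$ satisfies $a_j\cdot p_0\ge\varepsilon>0$ for all $j$.

**Proposition 1.** *(a) A full-dimensional set in this form is a retract of the epistemic extension of a union of stars with $O(m^2d^7\varepsilon^{-5})$ nodes.*

*(b) No bound in terms of $d$ and $m$ alone holds, whatever binary CNs are used, even for $d=3$, $m=2$ and rational coefficients.*

We have not optimized the exponents. The decoder in (a) consists of parity computations, look-ups in tables of polynomial size, and one draw from $p_0$, so it also has a description of polynomial size. Part (b) contrasts with strong independence, where the numbers of states and vertices bound the size of a cluster [1]. For lower-dimensional rational sets our construction is much larger, and we claim no polynomial bound.

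## 7. Conclusions

Binary variables suffice to represent, node by node, every rational credal network under epistemic irrelevance. In general the clusters must contain nodes that are incomparable in the graph, and arbitrary real parameters cannot be allowed. This is a representation result, and we do not derive an inference algorithm from it.

Two questions remain open. One is whether the clusters can have size polynomial in the bit length of the input. The other is which credal sets with an irrational affine hull are binarizable, among those not excluded by Theorem 4.

## A. Proofs

**Proof 1 (Proof of Theorem 1).** *(a)* For each $i$ and each parent state $\pi$, let $K(X_i|\pi)$ be a retract of $\mathcal E(\mathcal N_{i\pi})$ through $S_{i\pi}$ and $D_{i\pi}$. The cluster $C_i$ has three parts:

- a constant *entry node*, which is a child of the output nodes of the parent clusters;
- disjoint copies of the networks $\mathcal N_{i\pi}$, whose roots receive from the entry node an arc with no numerical effect;
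- a sequence of precise *output nodes*, each a child of all the earlier nodes of $C_i$ and of the output nodes of the parent clusters.

When the parent clusters decode to $\pi$, the output nodes write the binary code of a draw from $D_{i\pi}$, applied to the state of $\mathcal N_{i\pi}$. The map $\varphi_i$ reads this code, and is arbitrary on unused codewords.

Let $\mathcal E_{i\pi}$ be the extension of $C_i$ when the parent clusters are fixed to a state that decodes to $\pi$. By (E2) and (E3), $\varphi_i\mathcal E_{i\pi}\subseteq K(X_i|\pi)$. Define $S'_{i\pi}(\cdot|x)$ as follows: draw the state of $\mathcal N_{i\pi}$ from $S_{i\pi}(\cdot|x)$, draw the other copies independently from fixed elements of their extensions, and write the code of $x$. By (E1) and (E3), $S'_{i\pi}K(X_i|\pi)\subseteq\mathcal E_{i\pi}$.

The non-descendants of a node of $C_i$ are its non-descendants within $C_i$, together with the clusters of $N_i$. Hence $\tilde P\in\mathcal E(\tilde{\mathcal N})$ if and only if

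$$\tilde P(C_i=\cdot\,,\zeta)\in\operatorname{cone}\mathcal E_{i\pi} \tag{4}$$

for every $i$ and every state $\zeta$ of the clusters of $N_i$, where $\pi$ is decoded from $\zeta$. Applying $\varphi_i$ to (4), and summing over the $\zeta$ that decode to $z$, gives (1). This proves one inclusion in (2).

For the other, take $P\in\mathcal E(\mathcal N)$ and set

$$\tilde P(h_1,\dots,h_n):=P(x)\prod_i S'_{i\pi_i}(h_i|x_i),\qquad x_i:=\varphi_i(h_i).$$

This mass function decodes to $P$. Sum out the clusters of the descendants of $X_i$. The factors belonging to the clusters of $N_i$ depend only on $\zeta$. So the left-hand side of (4) is a non-negative multiple of $S'_{i\pi}P(X_i=\cdot\,,N_i=z)$, and (4) holds.

For strong exactness we borrow the control nodes of [1]. Before the construction, add to each $\mathcal N_{i\pi}$ some isolated vacuous nodes, whose joint state is either "idle" or the name of a vertex of $K(X_i|\pi)$. The encoder always chooses "idle". In the other states, the decoder draws from the named vertex. By (E1), the conditions (3) still hold. A compatible Bayesian network of $\tilde{\mathcal N}$ decodes to the Bayesian network with local mass functions $D_{i\pi}Q_{i\pi}$, where the $Q_{i\pi}$ are separately chosen compatible networks of the $\mathcal N_{i\pi}$. These mass functions lie in $K(X_i|\pi)$ and can be arbitrary vertices of it. The strong extensions therefore correspond.

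*(b)* Let $p^1,\dots,p^v$ be the vertices of $K$, and let $\bar p>0$ be their average. The network $\mathcal T_K$ has a root $X$, a vacuous child $Z\in\{-1,1\}$ of $X$, and an isolated node $Y$ with states $+,-,1,\dots,v$.

Put $w_x:=(p^y(x)/\bar p(x))_{y=1}^v$, a non-negative vector with sum $v$, and define

$$\delta_x:=\sqrt{1-\|w_x\|_2^2/v^2},\qquad \rho_{xz}:=\frac{(1+z\delta_x,\ 1-z\delta_x,\ w_x)}{v+2}.$$

The mass functions $\rho_{xz}$ are the images of the unit vectors $(z\delta_x,w_x/v)$ under an injective affine map. Each is therefore a vertex of their convex hull. Make this hull full-dimensional by adding points of the simplex one at a time, each outside the current affine hull. The result is $K(Y)$, and the $\rho_{xz}$ are still vertices of it.

Let $P(x,z,y):=\bar p(x)\rho_{xz}(y)/2$. Then $P(X|Y=\pm)=\bar p$, $P(X|Y=y)=p^y$ for $y\in\{1,\dots,v\}$, and $P(Y|x,z)=\rho_{xz}$. Thus $P\in\mathcal E(\mathcal T_K)$.

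Consider an exact binarization. By (E2), $\varphi_X\mathcal E(C_X)\subseteq K$ and $\varphi_Y\mathcal E(C_Y)\subseteq K(Y)$. Take an element of its extension that decodes to $P$. Let $Q(h,z,y)$ be the probability that $C_X$ is in state $h$ while the other two clusters decode to $z$ and $y$.

By (E1), $Q(h,z,\cdot)\in\operatorname{cone}K(Y)$. Summed over $h\in\varphi_X^{-1}(x)$, these vectors give $P(x,z,\cdot)$, which spans an extreme ray of that cone. Hence

$$Q(h,z,\cdot)=\lambda(h,z)P(x,z,\cdot),\qquad \lambda\ge0,\qquad \sum_{h\in\varphi_X^{-1}(x)}\lambda(h,z)=1.$$

Define $S(h|x):=\frac12[\lambda(h,1)+\lambda(h,-1)]$ if $\varphi_X(h)=x$, and $S(h|x):=0$ otherwise. Then $\varphi_XS=I$. For $y\in\{1,\dots,v\}$ we have $\sum_zQ(\cdot,z,y)=Sp^y/(v+2)$, so $Sp^y\in\mathcal E(C_X)$ by (E1). By convexity, $SK\subseteq\mathcal E(C_X)$. ∎

For Theorem 2, assume $d\ge2$ and fix $p_0$ in the relative interior of $K$, so that $p_0>0$. Write

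$$K=\{p\in\Delta(\Omega):\ a_j\cdot p\ge0\ \ (j=1,\dots,m),\quad u_l\cdot p=0\ \ (l=1,\dots,k)\}. \tag{5}$$

Here $m\ge1$, $\|a_j\|_\infty\le1$ and $a_j\cdot p_0\ge\varepsilon>0$. The $u_l$ form a basis of the orthogonal complement of $K$. Since the affine hull is rational, we can take their entries in $4\mathbb Z$. The $u_l$ and the all-ones vector are linearly independent. So there are vectors $y_1,\dots,y_k$ with zero sum such that $u_l\cdot y_{l'}$ equals $1$ for $l=l'$ and $0$ otherwise.

For a mass function $q$ on an abelian group, put $(T_cq)(g):=q(g-c)$. The column of a matrix $D$ at $g$ is written $D(g)$.

**Lemma 1.** *There are a finite abelian group $G$ and stochastic matrices $S_0$ from $\Omega$ to $G$ and $D_0$ from $G$ to $\Omega$ such that $D_0S_0=I$, all the numbers $u_l\cdot D_0(g)$ are rational, and*

$$D_0T_cS_0K\subseteq K\quad\text{for every }c\in G.$$

*If $k=0$, one can take $|G|=O(d^2/\varepsilon^2)$ and $D_0$ with at most $d+1$ distinct columns.*

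**Proof 2 (Proof of Lemma 1).** *Case $k=0$.* Let $r:=\lceil2/\varepsilon\rceil$, choose an odd prime $\nu\in[dr,2dr]$, and put $G:=\mathbb F_\nu^2$. Select disjoint $r$-element subsets $F_x$, $x\in\Omega$, of the parabola $\{(t,t^2)\}$. Let $S_0(\cdot|x)$ be uniform on $F_x$. Let $D_0(g):=e_x$ on $F_x$, and $D_0(g):=p_0$ outside these sets.

The point $(t,t^2)+(c_1,c_2)$ lies on the parabola only if $2tc_1+c_1^2=c_2$. For $c\ne0$ this equation has at most one solution. Hence $D_0T_cS_0p=(1-\eta)p_0+\eta e_x$ for some $x$ and some $\eta\le1/r$. Its product with $a_j$ is at least $\varepsilon-2\eta\ge0$.

*General case.* Let $R$ be a large multiple of four. The constants in $O(\cdot)$ below depend only on the data chosen with (5).

For an entry $j$ of some $u_l$, let $\xi$ be uniform among the vectors in $\{-1,1\}^R$ with sum $j$. Put $\kappa_j(w):=\mathbb E[\xi_1\cdots\xi_w]$, so that $\kappa_j(0)=1$ and $\kappa_j(1)=j/R$. The number $(R-j)/2$ of negative entries is even, so $\kappa_j(R-w)=\kappa_j(w)$. Multiplying by $\sum_i\xi_i$ inside the expectation gives

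$$j\,\kappa_j(w)=w\,\kappa_j(w-1)+(R-w)\,\kappa_j(w+1). \tag{6}$$

It follows that $\kappa_j(2)=O(R^{-1})$, and that $\kappa_j(3)$ and $\kappa_j(4)$ are $O(R^{-2})$. For $4\le w<R/2$, Equation (6) also gives

$$|\kappa_j(w+1)|\le(1+2|j|/R)\max\{|\kappa_j(w)|,|\kappa_j(w-1)|\}.$$

Since $(1+2|j|/R)^{R/2}\le e^{|j|}$, we obtain $\kappa_j(w)=O(R^{-2})$ uniformly for $3\le w\le R/2$.

Let $G:=(\mathbb F_2^R/\langle\mathbf 1\rangle)^\Omega$. For $g\in G$, let $w_x(g)\le R/2$ be the smaller Hamming weight of the two representatives of its component at $x$, and put $|g|:=\sum_xw_x(g)$. The elements with $|g|=1$ are the unit vectors $g_{xi}$, for $x\in\Omega$ and $i=1,\dots,R$. Adding a unit vector changes the parity of $|g|$. Define

$$\Phi_l(g):=\prod_x\kappa_{u_l(x)}(w_x(g)),\qquad B_l(g):=\begin{cases}R\,\Phi_l(g)&\text{if }|g|\text{ is odd,}\\0&\text{otherwise.}\end{cases}$$

These functions are rational-valued, and $B_l(g_{xi})=u_l(x)$. If $|g|\ge3$, then either some $w_x(g)\ge3$ or two of the $w_x(g)$ are non-zero. So $B_l(g)=O(R^{-1})$ uniformly outside the unit vectors. By (6),

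$$\frac1R\sum_{i=1}^RB_l(c+g_{xi})=\begin{cases}u_l(x)\,\Phi_l(c)&\text{if }|c|\text{ is even,}\\0&\text{otherwise.}\end{cases} \tag{7}$$

Let $S_0(\cdot|x)$ be uniform on $g_{x1},\dots,g_{xR}$. Let $D_0(g_{xi}):=e_x$, and for every other $g$ let

$$D_0(g):=p_0+\sum_lB_l(g)\,y_l.$$

For large $R$ this is a mass function. Clearly $D_0S_0=I$, and $u_l\cdot D_0(g)=B_l(g)$ for all $g$.

Let $p\in K$. By (7), $u_l\cdot D_0T_cS_0p$ is a multiple of $u_l\cdot p=0$, so $D_0T_cS_0p$ lies in the affine hull of $K$. For $R\ge8$, a translation by $c\ne0$ takes at most two unit vectors to unit vectors. Hence $D_0T_cS_0p=p_0+O(R^{-1})$, uniformly in $c\neq0$ and $p$. Because $p_0$ is in the relative interior, this point belongs to $K$ for large $R$. ∎

A *test* on a finite set $W$ is a pair $(b,\tau)$, with $b:W\to\{-1,0,1\}$ and $0\le\tau\le1/2$. A non-negative measure $q$ on $W$ *passes it within $\delta$* if

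$$q(b=\sigma)\ge\tau\,q(b\ne0)-\delta\quad\text{for }\sigma=\pm1.$$

**Lemma 2.** *Let $(b_i,\tau_i)$, $i=1,\dots,t$, be tests on $W$, with $t\ge2$. There are a binary CN $\mathcal N$, a set $A$ of its states, a map $\omega:A\to W$, and a stochastic matrix $S$ with $S(\cdot|w)$ concentrated on $\omega^{-1}(w)$, such that:*

*(a) $Sq\in\mathcal E(\mathcal N)$ whenever the mass function $q$ passes all the tests within $0$;*

*(b) for $P\in\mathcal E(\mathcal N)$, the measure $w\mapsto P(\omega^{-1}(w))$ passes all the tests within $P(A^c)$;*

*(c) if $\tau_i=1/2$, then $b_i\circ\omega$ extends to a function on all the states that has mean zero under every $P\in\mathcal E(\mathcal N)$.*

**Proof 3 (Proof of Lemma 2).** Embed $W$ in $\mathbb F_2^\ell$. Identify $-1,0,1$ with three elements of $\mathbb F_2^2$, and read the fourth element as $0$.

The network has $t$ stars. The root of star $i$ is $V_i\in\{-1,1\}$, with probability interval $[\tau_i,1-\tau_i]$. Its vacuous leaves store a *share* $U_i\in\mathbb F_2^\ell$ and, for each $j\ne i$, a share $M_{ij}\in\mathbb F_2^2$. Let $M_i\in\{-1,0,1\}$ be the value read from $\sum_{j\ne i}M_{ji}$, and let $\omega:=\sum_iU_i$. The *accepting* set is

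$$A:=\{\omega\in W\ \text{ and }\ b_i(\omega)=M_iV_i\text{ for all }i\}.$$

Only the roots impose constraints, and the non-descendants of $V_i$ are the other stars. Those stars determine $M_i$. Hence every $P\in\mathcal E(\mathcal N)$ satisfies

$$P(M_iV_i=\sigma)\ge\tau_iP(M_i\ne0),\qquad\sigma=\pm1.$$

Restricting to $A$ lowers the left-hand side by at most $P(A^c)$ and does not raise the right-hand side. This gives (b). For $\tau_i=1/2$ the two inequalities imply $\mathbb E_P[M_iV_i]=0$, which gives (c).

Define $S(\cdot|w)$ as follows. Draw the $V_i$ as independent fair signs. Then choose the $U_i$ uniformly subject to having sum $w$. Independently for each $i$, choose $(M_{ji})_{j\neq i}$ uniformly subject to having sum $b_i(w)V_i$. The resulting state is in $\omega^{-1}(w)$.

To prove (a), let $w$ have law $q$ and fix $i$. Any proper subfamily of the shares of a value is uniform, whatever that value is. The stars other than $i$ miss one share of $w$ and one share of each $M_j$ with $j\ne i$. Their law given $(w,V_i)$ therefore depends only on $M_i$. Since they also determine $M_i$, the law of $V_i$ given these stars is its law given $M_i$. This law is fair when $M_i=0$. When $M_i=\sigma'\ne0$, it gives the sign $\sigma$ the probability $q(b_i=\sigma\sigma')/q(b_i\ne0)\ge\tau_i$. So (1) holds. ∎

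**Lemma 3.** *Let $G$ be a finite set. Let $\mathcal A$ be a non-empty finite family of functions $G\to[-1,1]$, each taking at most $N$ values, and let $\mathcal B$ be a finite family of functions $G\to\mathbb Q$. There are a binary CN $\mathcal N_1$, a set $A$ of its states, a map $\gamma:A\to G$, and a stochastic matrix $S_1$ with $S_1(\cdot|g)$ concentrated on $\gamma^{-1}(g)$, such that:*

*(a) $S_1q\in\mathcal E(\mathcal N_1)$ whenever $q\in\Delta(G)$ satisfies $\alpha\cdot q\ge0$ for all $\alpha\in\mathcal A$ and $\beta\cdot q=0$ for all $\beta\in\mathcal B$;*

*(b) $\mathbb E_P[\alpha\circ\gamma;A]\ge-(8N+12)P(A^c)$ for all $\alpha\in\mathcal A$ and $P\in\mathcal E(\mathcal N_1)$;*

*(c) for $\beta\in\mathcal B$, the function $\beta\circ\gamma$ extends to a function $\hat\beta$ on all the states that has mean zero under every $P\in\mathcal E(\mathcal N_1)$.*

**Proof 4 (Proof of Lemma 3).** After rescaling, every $\beta$ takes integer values in $[-r,r]$ for some integer $r\ge1$. Let $W$ consist of the tuples $(g,(J_\alpha)_\alpha,(z_\beta)_\beta)$, where $J_\alpha\in\{0,1,2\}$ and $z_\beta\in\{-1,0,1\}^r$ has sum $\beta(g)$. Given $g$, draw the other entries independently. Each $z_\beta$ is uniform among its admissible values, and $J_\alpha$ has the mass function

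$$\Big(\frac{1+\alpha(g)}4,\ \frac{3-\alpha(g)}8,\ \frac{3-\alpha(g)}8\Big).$$

For each $\beta$ we use $r$ tests, namely the coordinates of $z_\beta$, with $\tau=1/2$. For each $\alpha$ we use the following tests:

1. $b=1$ if $J_\alpha=0$ and $b=-1$ otherwise, with $\tau=1/4$;
2. $b=0,-1,1$ for $J_\alpha=0,1,2$ respectively, with $\tau=1/2$;
3. for each value $\theta$ of $\alpha$, a test with $\tau=(3-\theta)/8$. Here $b=0$ if $\alpha(g)\ne\theta$. Otherwise $b=1$ if $J_\alpha=1$, and $b=-1$ if not.

Apply Lemma 2. Let $\gamma$ be the first entry of $\omega$, and let $S_1$ be the random choice above followed by $S$.

Under the hypotheses of (a), each coordinate of $z_\beta$ has mean $\beta\cdot q/r=0$, by exchangeability. Moreover, $J_\alpha=0$ has probability $(1+\alpha\cdot q)/4\in[1/4,1/2]$. The tests of types 2 and 3 are passed by construction. This proves (a). Statement (c) follows by adding the $r$ extensions given by Lemma 2(c).

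For (b), consider the measure on $W$ in Lemma 2(b). Let $\lambda$ be its total mass, $q$ its marginal on $G$, and $\lambda_i$ the mass of $\{J_\alpha=i\}$. With $\delta:=P(A^c)$, the three types of tests give

$$\lambda_0\ge\frac\lambda4-\delta,\qquad\lambda_2\ge\lambda_1-2\delta,\qquad\lambda_1\ge\frac{3\lambda-\alpha\cdot q}8-N\delta.$$

Hence $\lambda=\lambda_0+\lambda_1+\lambda_2\ge\lambda-\alpha\cdot q/4-(2N+3)\delta$, which is (b). ∎

**Proof 5 (Proof of Theorem 2).** Take $G,S_0,D_0$ from Lemma 1. Apply Lemma 3 to the functions

$$\alpha_{jc}(g):=a_j\cdot D_0(g+c),\qquad\beta_{lc}(g):=u_l\cdot D_0(g+c),$$

for all $j$, $l$ and $c\in G$. Let $\Gamma:=8N+12$ be the constant in Lemma 3(b).

Let $\mathcal N$ be the disjoint union of $s\ge2$ copies of $\mathcal N_1$, with states $h=(h_1,\dots,h_s)$. Let $F$ be the event that all the copies accept, and $F_i$ the event that all the copies other than $i$ accept. The events $F_i\setminus F$ are disjoint. On $F_i$, put $c_i:=\sum_{i'\ne i}\gamma(h_{i'})$. The decoder is

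$$D(h):=\begin{cases}D_0\big(\sum_i\gamma(h_i)\big)&\text{on }F,\\[2pt] p_0+\frac1s\sum_l\hat\beta_{lc_i}(h_i)\,y_l&\text{on }F_i\setminus F,\\[2pt] p_0&\text{elsewhere.}\end{cases} \tag{8}$$

The functions $\hat\beta_{lc}$ do not depend on $s$. So we can fix $s\ge2\Gamma/\varepsilon$ large enough that, outside $F$, the vector $D(h)$ is a mass function with $a_j\cdot D(h)\ge\varepsilon/2$ for all $j$.

*The encoder.* Given $x$, draw $g$ from $S_0(\cdot|x)$. Choose $g_1,\dots,g_s$ uniformly subject to having sum $g$, and draw each $h_i$ independently from $S_1(\cdot|g_i)$. This defines $S$. It is concentrated on $F$, and $DS=D_0S_0=I$. For $p\in K$ and $h\in F$,

$$(Sp)(h)=|G|^{1-s}\,(S_0p)\Big(\sum_i\gamma(h_i)\Big)\prod_iS_1(h_i|\gamma(h_i)).$$

With the other copies fixed, this function of $h_i$ is a non-negative multiple of $S_1q$, where $q:=T_{-c_i}S_0p$. By Lemma 1,

$$\alpha_{jc}\cdot q=a_j\cdot D_0T_{c-c_i}S_0p\ge0,\qquad\beta_{lc}\cdot q=u_l\cdot D_0T_{c-c_i}S_0p=0.$$

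Lemma 3(a) and (E1) now give $Sp\in\mathcal E(\mathcal N)$.

It remains to show that $DP$ satisfies (5) for every $P\in\mathcal E(\mathcal N)$.

*The equalities.* In each of the three cases of (8),

$$u_l\cdot D(h)=\frac1s\sum_{i:\,h\in F_i}\hat\beta_{lc_i}(h_i).$$

Both $F_i$ and $c_i$ are determined by the copies other than $i$. By (E1) and Lemma 3(c), the contribution of each $i$ has mean zero. Hence $u_l\cdot DP=0$.

*The inequalities.* Fix $i$. For each accepting state of the other copies, apply (E1) and Lemma 3(b) to $\alpha_{jc_i}$. Summing over these states gives

$$\mathbb E_P[a_j\cdot D;F]\ge-\Gamma\,P(F_i\setminus F).$$

Average over $i$. The events $F_i\setminus F$ are disjoint subsets of $F^c$, so the left-hand side is at least $-(\Gamma/s)P(F^c)$. Therefore

$$a_j\cdot DP\ge\Big(\frac\varepsilon2-\frac\Gamma s\Big)P(F^c)\ge0.$$

Thus $DP\in K$, and (3) holds. ∎

**Proof 6 (Proof of Theorem 3).** In an ordered binary CN, (1) only requires the conditional probability of each bit, given each prefix, to lie in a prescribed interval. If $K$ is dichotomic, encode each state by its path in the tree, padded with zeros. This identifies $K$ with the extension of an ordered CN.

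For the converse we use induction on $d$, the case $d=1$ being trivial. Appending output nodes keeps the network ordered, so we may assume that the decoder is deterministic. For a prefix $z$, let $f_z(x)$ be its probability under $S(\cdot|x)$. The function $f_z$ equals one for the empty prefix, and has at most one non-zero entry for a complete state.

Take a longest $z$ for which $f_z$ has at least two non-zero entries. Since $f_z=f_{z0}+f_{z1}$, we have $f_{z0}=\lambda e_x$ and $f_{z1}=\lambda'e_y$, with $x\ne y$ and $\lambda,\lambda'>0$. Under $Sp$, the odds of $z0$ against $z1$ are $\lambda p(x)/\lambda'p(y)$, and the two branches decode almost surely to $x$ and to $y$.

Let $[\rho_-,\rho_+]$ be the range of $p(x)/p(y)$ on $K$. Suppose that $p\in K$ has ratio below $\rho_+$. In $Sp$, raise the odds at $z$ to $\lambda\rho_+/\lambda'$ and keep all the other conditional probabilities. The new odds are allowed, because they occur in an element of $SK$. The resulting mass function is thus in the extension. It decodes to a point of $K$ obtained from $p$ by moving positive mass from $y$ to $x$. A symmetric argument applies when the ratio is above $\rho_-$.

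By compactness, on each non-empty segment of $K$ obtained by fixing the other coordinates, the ratio covers all of $[\rho_-,\rho_+]$. Let $K^-$ be the image of $K$ when $x$ and $y$ are merged. Then $K$ consists exactly of the points of $K^-$ split in a ratio from $[\rho_-,\rho_+]$. Splitting in one fixed ratio shows that $K^-$ is a retract of $K$, so $K^-$ is dichotomic by induction. Replacing its merged leaf by two sibling leaves describes $K$. ∎

**Lemma 4.** *For a binary CN $\mathcal N$, there is a positive diagonal matrix $\Lambda$ that maps $V:=\operatorname{span}\mathcal E(\mathcal N)$ onto a rational subspace and preserves the sum of the entries of each vector in $V$.*

**Proof 7 (Proof of Lemma 4).** Let $Q$ be the compatible Bayesian network that uses the midpoint of every interval, and let $H_+$ be its support. All the elements of $\mathcal E(\mathcal N)$ vanish outside $H_+$.

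We claim that $V$ consists of the signed vectors $P$ that are supported on $H_+$ and satisfy

$$(1-\theta)\,P(X_i=1,N_i=z)=\theta\,P(X_i=0,N_i=z) \tag{9}$$

whenever the local set of $X_i$ selected by $z$ is precise with parameter $\theta\in(0,1)$. These conditions are clearly necessary. Conversely, $Q$ satisfies strictly the constraints of the imprecise intervals at every $z$ with $Q(z)>0$, and such a $P$ vanishes at the other $z$. Hence $Q+\eta P\in\operatorname{cone}\mathcal E(\mathcal N)$ for small $\eta>0$, which proves the claim.

Consider one such precise set, for the node $X_i$ and the parent state $\pi$. At the states that agree with $\pi$, multiply $P$ by $1/(2\theta)$ if $X_i=1$, and by $1/(2-2\theta)$ if $X_i=0$. This turns the equations (9) of this set into those with parameter $1/2$. It leaves the marginal on $N_i$ unchanged, and hence also the total sum and the equations of the ancestors of $X_i$. For any other node $X_j$, the multiplier is a function of $N_j$, so the equations of $X_j$ are preserved too.

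The step is reversible, by the same argument. Performing it for all these precise sets leaves a system of rational equations. ∎

**Proof 8 (Proof of Theorem 4).** Let $K$ be a retract of $\mathcal E(\mathcal N)$ through $S$ and a deterministic decoder $\varphi$. Put $V:=\operatorname{span}\mathcal E(\mathcal N)$ and $L:=\operatorname{span}K$.

Let $V'\subseteq V$ consist of the vectors that vanish on $\varphi^{-1}(\Omega_0)$. Let $x_1,x_2,x_3$ be the three states in the statement, and let $U_i\subseteq V'$ consist of the vectors that also vanish on $\varphi^{-1}(x_i)$. Let $U_4\subseteq V'$ consist of the vectors with zero sum. For real $t$, define

$$Z(t):=\{(w,w')\in U_1\times U_2:\ w+w'\in U_3,\ \ w+tw'\in U_4\}.$$

This pencil detects the cross-ratio of four subspaces, as in [15]. By Lemma 4, $Z(t)$ is isomorphic to the kernel of a matrix with entries in $\mathbb Q[t]$. Its dimension can therefore exceed its minimum only at roots of a non-zero minor, which are algebraic.

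The projection $S\varphi$ maps $V$ onto $SL$ and preserves $U_1,\dots,U_4$. So $Z(t)=Z_1(t)\oplus Z_0(t)$, where the summands consist of the pairs in the image and in the kernel of the projection. The space $Z_0(t)$ is the kernel of a matrix with entries in $\mathbb R[t]$, so its dimension is minimal for all but finitely many $t$.

The map $\varphi$ identifies $Z_1(t)$ with the space defined in the same way from $L$. There, the counterparts of $U_1,U_2,U_3$ are the lines spanned by $p_1,p_2,p_3$. The pairs with sum on the third line are the multiples of $(\alpha p_1,(1-\alpha)p_2)$. Hence $Z_1(t)$ has dimension one at $t_0:=\alpha/(\alpha-1)$ and dimension zero elsewhere.

It follows that $\dim Z(t_0)>\dim Z(t)$ for all but finitely many $t$. So $t_0$ is algebraic, and therefore $\alpha$ is. ∎

**Proof 9 (Proof of Corollary 2).** For $v=1$ the set is precise, and for $v\ge d$ it is almost surely full-dimensional. Otherwise, fix a set $\Omega_0$ of $v-2$ states and three further states. By Cramer's rule, $p_1,p_2,p_3$ and $\alpha$ are rational functions of the $v$ points, wherever the relevant determinants are non-zero.

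Take as points the $e_x$ with $x\in\Omega_0$ and the two endpoints of $K_\mu$, $\mu\ne1$, placed on the three further states. Then the determinants are non-zero, the geometric hypotheses of Theorem 4 hold, and $\alpha=\mu/(2-\mu)$. So these hypotheses hold almost surely, and $\alpha$ is not constant. A non-constant rational function takes algebraic values only on a null set. ∎

**Lemma 5.** *Let $\mathcal N_t$, $t=1,2,\dots$, be binary CNs with the same graph as $\mathcal N$, whose intervals converge to those of $\mathcal N$. Then every $P\in\mathcal E(\mathcal N)$ is a limit of elements $P_t\in\mathcal E(\mathcal N_t)$.*

**Proof 10 (Proof of Lemma 5).** We change one interval at a time. Suppose that the interval $J$ of the node $X_i$ at the parent state $\pi$ becomes $J'$. There are $\delta,\theta\in[0,1]$ with $(1-\delta)J+\delta\theta\subseteq J'$, where $\delta\to0$ as $J'\to J$. Take as $\theta$ the midpoint of $J$ if $J$ has positive length, and a suitable element of $\{0,1\}$ otherwise.

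Draw a state from $P$. If it agrees with $\pi$, then with probability $\delta$ redraw $X_i$ with parameter $\theta$, and redraw its descendants from a fixed compatible Bayesian network. This moves $P$ by at most $\delta$ in total variation, and the new constraints of $X_i$ hold.

The marginals that enter the constraints of the ancestors of $X_i$ are unchanged. For a descendant, both the retained part and the redrawn part satisfy (1). For any other node $X_j$, the value of $X_j$ is retained, and $N_j$ passes through a stochastic matrix that involves only $N_j$. This also preserves (1). ∎

**Proof 11 (Proof of Proposition 1).** *(a)* Here $k=0$. So $|G|=O(d^2/\varepsilon^2)$, $N=d+1$, and $s=O(d/\varepsilon)$ copies suffice. Lemma 3 uses $t\le m|G|(d+3)$ tests on a set $W$ with $\log|W|=O(t)$. Lemma 2 then gives $O(t^2)$ nodes per copy. The total is $O(st^2)=O(m^2d^7\varepsilon^{-5})$.

*(b)* Fix a transcendental $\mu\in(0,2)$. Let $K^t$ consist of the mass functions on $\{0,1,2\}$ whose mean lies in a rational interval around $\mu$, where the intervals shrink to $\mu$. Suppose that each $K^t$ is a retract of $\mathcal E(\mathcal N_t)$, with a bounded number of nodes.

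Along a subsequence, the graph is constant, and the intervals, encoders and decoders converge. Call the limits $\mathcal N$, $S$ and $D$. Then $DS=I$. We have $SK_\mu\subseteq\mathcal E(\mathcal N)$, because $K_\mu\subseteq K^t$ and the constraints (1) pass to the limit. Lemma 5 gives $D\mathcal E(\mathcal N)\subseteq K_\mu$. So $K_\mu$ is binarizable, contrary to Theorem 4. ∎
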